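# MAXIMUM MATCHING IN SUBLINEAR DETERMINISTIC PARALLEL TIME WITH POLYNOMIALLY MANY PROCESSORS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let G be a finite simple graph with n ≥ 2 vertices. A *matching* is a set of pairwise disjoint edges, and a vertex which it misses is *exposed*. Let ν be the largest size of a matching in G, and let κ be the largest number of vertex-disjoint odd circuits.

Edmonds (5) showed that a maximum matching can be found deterministically with a polynomial amount of work. We show that, up to logarithmic factors, only √ν steps of such a computation need follow one another.

**THEOREM.** *There are an absolute constant c and a deterministic parallel algorithm, using n^{O(1)} processors, which finds a maximum matching in an arbitrary graph G in time*

O((1 + min{√ν, κ}) log^c n).

*In particular, the time is O(√n log^c n). The algorithm is not told ν or κ.*

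The sequential problem is now nearly closed. For a graph with m edges, Edmonds's bound of order n⁴ was lowered to O(m√n) by Micali and Vazirani (18). In 2026, randomized algorithms with times n^{2+o(1)} and (n + m)^{1+o(1)} were given by Li, Li, and Zhang (16) and by OpenAI (20).

The parallel problem is not closed. Polylogarithmic time is possible with random bits (14, 19). Svensson and Tarnawski (23), extending the bipartite result of (7), removed the random bits at the price of n^{O(log² n)} processors. With neither concession, sublinear time has been reached for special classes of graphs. For bipartite graphs, Goldberg, Plotkin, and Vaidya (10) obtained time O(n^{2/3} log³ n). Chatterjee, Ghosh, Gurjar, Raj, and Thierauf (4) recently obtained polylogarithmic time; see also (15). Perfect matching in planar graphs is another such case (1).

For general graphs there are deterministic parallel algorithms which come within a factor 1 − ε of the maximum (9). Some take time polynomial in 1/ε and log n (13, building on 8). We know of no earlier deterministic algorithm which is exact on all graphs, uses polynomially many processors, and takes time O(n^{1−δ}) for some δ > 0. The theorem gives one for every δ < 1/2. It also extends the polylogarithmic bound of (4) from κ = 0 to all graphs with κ ≤ (log n)^{O(1)}.

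We do not prove that general matching can be done in polylogarithmic time, and we do not improve the sequential bounds.

Section 2 describes the model and the one algorithm which we borrow. Section 3 shows how to enlarge a matching by one edge in polylogarithmic time. Sections 4 and 5 describe a parallel round of growing and shrinking, driven by bipartite matchings. Section 6 proves the central estimate, that T rounds bring the matching within 72ν/T edges of the maximum. Section 7 assembles the algorithm and notes some refinements.

The division into a bulk stage and a stage of single augmentations goes back to Hopcroft and Karp (12) and is also used in (10). The structure on which our rounds operate is the system of "bins" and "rows" of (20), itself descended from the forests of (5). From (20) we also take the shrinking of a minimal tight family, and the idea that a surplus in Hall's condition limits the damage done by an augmentation. There the surplus is maintained by a long sequence of small optimization steps. Here nothing is done to maintain it: Section 6 shows that the history of the rounds supplies it.

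**2. Digression.** An algorithm may be good in the sense of (5) and still gain little from having many machines, because each of its steps waits for the previous one. The usual matching algorithms wait in two places. A search cannot see an outer blossom until the inner ones are shrunk, and the next search cannot begin until the matching has been changed. Section 3 removes the first delay. Sections 4 to 6 shorten the second.

Our machine is the uniform parallel random-access machine, with concurrent reading, exclusive writing, and words of O(log n) bits. A computation will be called *fast* if it is deterministic, uses n^{O(1)} processors, and takes time (log n)^{O(1)}. These are the computations of the class NC. We make no attempt to economize on processors, and the degree of our polynomial is large.

Several elementary tasks are well known to be fast. They include choosing the best of polynomially many candidates, computing reachability in a directed graph, producing a directed path between two nodes, and splitting the symmetric difference of two matchings into paths and circuits. We need one fact which is not elementary.

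**(B)** *A maximum matching in a bipartite graph can be found fast.*

This is the theorem of (4). That paper treats polynomially bounded weights as well as existence. The passage from weighted decision to the construction of a matching is that of Goldwasser and Grossman (11), based on (7).

The matching in (B) may be required to cover every vertex covered by a given matching M. To arrange this, take the symmetric difference of M with any maximum matching, and exchange edges along those components which are augmenting paths for M.

**3. Alternating paths.**

**3.0.** In (3.0) to (3.5), H is a graph on at most n vertices with a given perfect matching M. Our aim is the following statement.

*For all pairs of distinct vertices u, v, one can decide fast whether H − u − v has a perfect matching, and find one if it has.*

The method is to fill a table in logarithmically many steps, as in the parallel recognition of context-free languages (21). Laminar families of odd sets have a comparable part in the doubling argument of (23). Here they occur only in the proof.

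**3.1.** Give the edges of M weight w = 0, and give the other edges the weights 2, 4, 8, … in any order. Distinct sets of edges outside M then have distinct weights, and two weights can be compared fast.

Let X be a set of vertices. A set J of edges outside M is a *solution for X* if J, together with some edges of M, is a perfect matching of H − X. Equivalently, J is a matching which avoids X, and the vertices neither in X nor covered by J are paired among themselves by M. This can be tested fast. When X has a solution, let J(X) be its unique lightest solution.

The table has one entry for each X with |X| ≤ 20. An entry is either blank or a solution for X. At first the entry for X = ∅ is the empty set, and the other entries are blank.

In one *step*, form all unions J′ ∪ J″ ∪ F, where J′ and J″ are non-blank entries and F is a set of at most nine edges outside M. For each X, enter the lightest solution for X found among these unions and its old entry. A step is fast. Once J(X) is entered, it is never displaced.

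*After O(log n) steps, the entry for {u, v} is J({u, v}) whenever a solution for {u, v} exists.*

This implies (3.0). It is proved in the next four paragraphs.

**3.2.** If uv ∈ M, the empty solution is entered in the first step. Suppose then that uv ∉ M. Let J = J({u, v}), and let N be the corresponding perfect matching of H − u − v. The symmetric difference of M and N contains no circuit, since an exchange along one would make N lighter. Hence it is a single path from u to v, beginning and ending with edges of M, and J is not empty.

Close this path into a circuit C by a new edge f joining u and v, possibly parallel to an old edge. Give f the weight −w(J). Every perfect matching of H + f has non-negative weight. Thus M and N + f, both of weight zero, are minimum-weight perfect matchings of H + f.

Write δ(S) for the set of edges with exactly one end in S. We use Edmonds's weighted duality theorem (6) in its laminar form (22, Chapters 25 and 26).

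*In a weighted multigraph with a perfect matching there are real numbers z_S, one for each odd set S of vertices, with the following properties.*

(i) *If |S| ≥ 3, then z_S ≥ 0. The family 𝓛 of sets with |S| ≥ 3 and z_S > 0 is laminar; that is, any two members are nested or disjoint.*

(ii) *For every edge e, the sum of z_S over the sets with e ∈ δ(S) is at most w(e).*

(iii) *A minimum-weight perfect matching has equality in (ii) on each of its edges, and has exactly one edge in δ(S) for each S ∈ 𝓛.*

Apply this to H + f. For S ∈ 𝓛, let a_S be the edge of M in δ(S), and let b_S be the edge of N + f in δ(S). If a_S = b_S, then C has no edge in δ(S). Otherwise a_S and b_S are the only edges of C in δ(S).

**3.3.** Form a graph Γ whose *nodes* are the edges of C. Join nodes which are consecutive on C. Also join a_S to b_S whenever S ∈ 𝓛 and a_S ≠ b_S.

*The graph Γ is outerplanar.*

Place the nodes round a circle in their order on C, and draw the additional joins as chords. If S gives a chord, then the vertices of C in S form one of the two paths left by deleting a_S and b_S from C. If the chords of S and S′ crossed, then S ∩ S′, S − S′, and S′ − S would all be non-empty. This contradicts laminarity.

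Consequently Γ, and with it Γ − f, has treewidth at most two. Recall that a tree decomposition attaches a *bag* of nodes to each point of a tree. The bags containing any one node form a non-empty connected subtree, and any two adjacent nodes share a bag. Bodlaender (3) proved the following.

*A graph with q nodes and treewidth at most k has a tree decomposition on a rooted binary tree of depth O(log q), with at most 3k + 3 nodes in each bag.*

Fix such a decomposition of Γ − f. Its bags B_t have at most nine nodes.

For a point t of the tree, call a node *interior to t* if all its bags lie in the subtree rooted at t. Two consequences of the definition will be used. First, a node of Γ − f which is not interior to t, but is adjacent to an interior node, lies in B_t. Second, a node interior to t either lies in B_t or is interior to a child of t.

Let J_t consist of the edges of J which are interior to t. Let N_t be the matching obtained from M by adding J_t and deleting the edges of M which meet J_t. Let X_t be the set of vertices of H exposed by N_t.

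**3.4.** *For every t we have |X_t| ≤ 20 and J_t = J(X_t).*

Take x ∈ X_t other than u and v. Its two edges on C are an edge a ∈ M, which meets J_t, and an edge b ∈ J − J_t. If a is not interior to t, then a ∈ B_t, because a is adjacent in Γ to a member of J_t. If a is interior to t, then b ∈ B_t, because b is adjacent to a and is not interior. In both cases x is an end of a member of B_t. Hence |X_t| ≤ 18 + 2.

Next take S ∈ 𝓛. The only edges of N_t which can lie in δ(S) are a_S and b_S. The parity of the number which do is that of |S − X_t|. If this number is at most one, it is therefore the least possible for a perfect matching of H − X_t.

The number could be two only if b_S ∈ J_t and a_S ∈ N_t. To exclude this case we complete the definition of N_t by one further deletion: *also delete a_S for every S ∈ 𝓛 with b_S ∈ J_t.* Thus the edges deleted from M are precisely those adjacent in Γ to members of J_t. In the statement above, and from here on, N_t and X_t have this completed meaning. The proof that |X_t| ≤ 20 is unchanged, since it used only that a is adjacent in Γ to a member of J_t.

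Now N_t has at most one edge in δ(S) for every S ∈ 𝓛. So any perfect matching N′ of H − X_t satisfies |N′ ∩ δ(S)| ≥ |N_t ∩ δ(S)| for S ∈ 𝓛. The two numbers are equal when S is a single vertex. Every edge of N_t lies in M or in N, and so gives equality in (ii). Therefore

w(N′) ≥ Σ_S z_S |N′ ∩ δ(S)| ≥ Σ_S z_S |N_t ∩ δ(S)| = w(N_t).

Thus J_t is the lightest solution for X_t.

**3.5.** The set J_t is the union of the sets belonging to the children of t and at most nine edges from B_t. A missing child can be represented by the entry for ∅. By (3.4) and induction on the height h of t, the entry for X_t is J_t after h + 1 steps.

At the root, J_t = J. The deleted edges are then exactly the edges of M on C, so X_t = {u, v}. The root has height O(log n), and (3.1) is proved.

**3.6.** *Given a matching M in G, one can fast either find a matching with one more edge or determine that M is maximum.*

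If two exposed vertices are adjacent, add the edge between them. Otherwise let H be the subgraph induced by the vertices covered by M, and apply (3.0). Look for edges xu and yv such that x, y are distinct exposed vertices, u, v are distinct vertices of H, and H − u − v has a perfect matching. That matching, together with xu and yv, has |M| + 1 edges.

If M is not maximum, Berge's theorem (2) gives an augmenting path. Its two end-edges are such a pair.

**4. Frames.**

**4.0.** A *frame* in G is a partition of the vertices into three kinds of part.

(a) There is a family 𝒟 of odd sets, called *outer sets*. For each D ∈ 𝒟 and each x ∈ D, a perfect matching of G[D − x] is stored.

(b) There is a set A of *inner vertices*. It must have an *assignment*, that is, an injection α : A → 𝒟 such that each a ∈ A has a neighbour in α(a).

(c) There is a *neutral set* U. A perfect matching of G[U] is stored.

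The algorithm always holds one assignment. The outer sets not in its image are called *free*.

Match each inner vertex to a neighbour in its assigned set, and fill in with the stored matchings. The result exposes one vertex in each free set. Its size

μ = (n − |𝒟| + |A|)/2

is called the *size* of the frame. In the *initial frame* every vertex is an outer set by itself, and μ = 0.

**4.1.** A family of outer sets is *independent* if some assignment leaves all its members free. The images of the assignments are the bases of a transversal matroid on 𝒟. Hence the independent families are the independent sets of a matroid, namely its dual.

Given α, form a directed graph on 𝒟. Draw an arc from D to α(a) whenever the inner vertex a has a neighbour in D and D ≠ α(a). No arc enters a free set.

To *shift* along a simple directed path D₀, …, D_k from a free set D₀ is to reassign the inner vertex of D_i to D_{i−1}, for 1 ≤ i ≤ k. This leaves D_k free. We allow k = 0.

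*A family 𝓘 is independent if and only if its members are the last nodes of pairwise disjoint directed paths which start at free sets.*

If the paths exist, shift along all of them. Conversely, let α′ leave 𝓘 free. Start at a member of 𝓘, and pass repeatedly from a set α(a) to the set α′(a). This partial map is injective, and no member of 𝓘 is in its image. So the resulting sequences neither repeat nor meet, and each stops at a set free for α. Reversed, they are the required paths. They can be found fast from α and α′.

**4.2. Gaining.** Suppose that D₁, E₁, …, D_g, E_g are distinct free sets and that an edge joins D_i to E_i for each i. That edge and two stored matchings give a perfect matching of G[D_i ∪ E_i]. Move these 2g sets into U. The result is a frame whose size is greater by g.

*Let 𝓚 be the family removed. A family in the new frame is independent if and only if its union with 𝓚 was independent in the old frame. Every old independent family 𝓘 has a subfamily, with at least |𝓘| − 2g members, which is independent in the new frame.*

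The new assignments are just the old ones which leave 𝓚 free. This is the first statement. For the second, extend 𝓚 to a maximal independent subfamily of 𝓚 ∪ 𝓘. By the matroid property the extension has at least |𝓘| members. Now delete 𝓚 from it.

**4.3. Releasing.** Take the outer sets which cannot be reached by a directed path from any free set. Each has an assigned inner vertex, and the set together with that vertex has a perfect matching. Move these sets and vertices into U.

*Releasing preserves the size of the frame, and every independent family remains independent.*

Equally many outer sets and inner vertices are removed, and the paths of (4.1) are untouched.

**4.4. Shrinking.** Suppose that every outer set can be reached from a free set. Let an edge join a free set D to another outer set E, and suppose that D is the only free set from which E can be reached.

Let 𝒲 be the family of all outer sets from which E can be reached, E included. Every member of 𝒲 can be reached from D and from no other free set. In particular D is the only free member. Let W be the union of the members of 𝒲 and the |𝒲| − 1 inner vertices assigned to them. To *shrink* is to replace these parts by the single outer set W.

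*Shrinking gives a frame of the same size, in which W is free. An old independent family has at most one member in 𝒲, and it remains independent when that member, if there is one, is replaced by W.*

We first find a perfect matching of G[W − x] for each x ∈ W. Note that a directed path which ends in 𝒲 lies wholly in 𝒲.

Suppose that x lies in a member X of 𝒲. Shift along a path from D to X. Match the inner vertices of W to their assigned sets, and fill in with stored matchings, leaving x exposed in X.

Suppose instead that x is the inner vertex assigned to a member X of 𝒲. Delete x, so that X becomes free, and shift along a simple path from X to E. This path does not use x. It avoids D, since X ≠ D and no arc enters D. Now D and E are both free. Use the edge between them, and fill in as before.

All these matchings can be found fast.

Next, suppose that an inner vertex of W has a neighbour in an outer set Y. Either Y is its assigned set or an arc leads from Y to that set, so Y ∈ 𝒲. Hence *every* assignment places the |𝒲| − 1 inner vertices of W in 𝒲. Just one member of 𝒲 is left over, to be free or to receive an inner vertex from outside W.

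Thus every old assignment induces an assignment for the new frame. It leaves W free exactly when a member of 𝒲 was free, and it does not change the freedom of any other set. This proves the remaining assertions.

**4.5. Growing.** Let a free set D have a neighbour v ∈ U, and let v′ be the partner of v in the stored matching of U. Remove both from U. Make v an inner vertex assigned to D, and make {v′} a new outer set, which is then free.

*Growing preserves the size of the frame, and every independent family remains independent.*

Indeed, any old assignment extends to the new frame by sending v to {v′}.

**5. Leads and the dual bound.**

**5.0.** A *lead* is a pair (D, v), where D is a free set and v is a vertex outside A ∪ D with a neighbour in D. We call D its *source* and v its *tip*. If the tip lies in an outer set, that set is the *target* of the lead.

A *round* consists of the operations in (5.1), (5.3), and (5.4). It chooses many leads, makes gains from them while it can, and then uses the remaining leads to shrink and to grow.

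**5.1.** Form a bipartite graph with 𝒟 on one side and all the vertices of G on the other. Join D to v if v lies outside D and has a neighbour in D. The current assignment is a matching in this graph.

By (B), find a maximum matching which covers A. Its edges at A become the new assignment. Its other edges, say p in number, are leads with distinct sources and distinct tips. These are the only leads considered during the round.

**5.2.** *The number of leads satisfies p ≥ ν − μ.*

In the bipartite graph, let 𝒴 be the family of outer sets reachable by alternating paths from the uncovered outer sets. Let Z be the set of neighbours of 𝒴. Since the matching is maximum, it pairs Z with the covered members of 𝒴. Therefore

|𝒴| − |Z| = |𝒟| − |A| − p = n − 2μ − p.

A vertex of Z which lies in an outer set is covered and is not in A, so it is one of the p tips. Hence at least |𝒴| − p members of 𝒴 are disjoint from Z.

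Each such member is odd and has all its outside neighbours in Z. Any matching of G either exposes one of its vertices or matches one of them into Z. It follows that

n − 2ν ≥ |𝒴| − p − |Z| = n − 2μ − 2p,

which is the required inequality.

**5.3.** Call a collection of leads *ripe* if they all have targets, and their sources and targets are all distinct and together form an independent family.

*With O(log n) successive parallel applications of (B), and otherwise fast operations, one can make gains until no single remaining lead is ripe. At most two leads are discarded for each unit by which the size increases.*

We use a small sample space in the manner of Luby (17). Label the outer sets by distinct vectors λ(D) of length k = ⌈log₂ n⌉ over the field of two elements. For each such vector x and each bit b, define a *class*

𝒞 = {D : D is free and x·λ(D) = b}.

There are O(n) pairs (x, b). If D and F are distinct free sets, then for exactly one quarter of these pairs the class contains D and omits F.

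For each class 𝒞, consider the targets, not themselves in 𝒞, of the leads whose sources are in 𝒞. Find a largest family ℰ of these targets such that 𝒞 ∪ ℰ is independent.

This is an instance of (B). Take the bipartite graph of adjacencies between A and 𝒟 − 𝒞. Attach one new pendant vertex to each target considered. Find a maximum matching which covers A. The targets matched to their pendant vertices form ℰ.

Choose a class for which g = |ℰ| is greatest, and stop if g = 0. Otherwise find the paths of (4.1) for 𝒞 ∪ ℰ, and shift the current assignment along them. The paths to members of 𝒞 are trivial, so those members stay free. For each member of ℰ, choose a lead having that target and a source in 𝒞. Apply (4.2) to these g leads.

Discard the g leads used. Also discard the leads, at most g in number, whose sources were the first nodes of the paths to ℰ. Every other lead still has a free source and a tip outside A, although its tip may now lie in U. Then repeat the whole operation.

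To count the repetitions, let h be the largest size of a ripe collection of the current leads. Take such a collection, with sources D_i and targets E_i, and apply (4.1) to these 2h sets. The path to E_i starts at a free set F_i ≠ D_i.

Some class contains D_i and omits F_i for at least h/4 indices i. For these indices the paths to E_i avoid the class altogether, since a free set can occur on a path only as its first node. So the class, together with these E_i, is independent. Hence g ≥ h/4. In particular, we stop only when h = 0.

Let h′ be the corresponding number after the gain. By (4.2), any ripe collection for the new frame, together with the g leads used, was ripe for the old frame. Thus h′ ≤ h − g ≤ 3h/4. There are therefore O(log n) repetitions.

**5.4.** Now release, as in (4.3). Each remaining lead either has its tip in U or still has a target.

Consider a lead with source D and target E. The set E can be reached from some free set. If it could be reached from a free set other than D, the path would avoid D, and the lead would be ripe by (4.1). So E can be reached only from D, and (4.4) applies.

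The families 𝒲 for different leads are disjoint, since the members of each can be reached only from its own source. Shrink them all at once. The sources of the other leads are not affected.

It remains to treat the leads with tips in U. Whenever two tips are partners in the stored matching, discard one of the two leads. Apply (4.5) to all the rest at once. This ends the round.

Call the outer sets created by these shrinkings and growths the *crop* of the round.

*A round is fast. If it begins with p leads and increases the size by g in all, then its crop is an independent family with at least p/2 − g members.*

At least p − 2g leads survive (5.3), and at least half of these contribute a set to the crop. All members of the crop are free at the end of the round, so the crop is independent.

**6. Persistence of the crops.**

**6.0.** Perform rounds 1, 2, …, starting from the initial frame. Let μ_t be the size after t rounds, and put γ_t = ν − μ_t. The numbers γ_t do not increase.

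A round may make no gain, and a single gain may cause a large part of the frame to be released. Nevertheless the following estimate holds.

*For every T ≥ 1 we have γ_T ≤ 72ν/T.*

The reason is that each unit of gain costs each earlier crop at most two members, and the graph has only limited room for crops.

**6.1.** For the purposes of the proof, we carry along independent families 𝓘₀, 𝓘₁, …. The family 𝓘₀ begins as the family of all n outer sets of the initial frame. For t ≥ 1, the family 𝓘_t begins as the crop of round t.

At a gain of g, replace each family by a subfamily as in (4.2), losing at most 2g members. At a shrinking, replace a member absorbed into W by W itself. Releasing and growing require no change. By (4.2) to (4.5), the families stay independent, and only gains reduce their cardinalities.

*Each outer set D belongs to at most |D| of the families.*

An initial set, or a set created by growing, belongs to just one family when it appears. A set W created by shrinking inherits the memberships of the sets which it absorbs, and it acquires one more, in the current crop. But W also absorbs at least one inner vertex, since 𝒲 contains the two distinct sets D and E of (4.4). So the bound is preserved. No outer set acquires a membership after the round in which it is created.

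Since the outer sets are disjoint, the cardinalities of all the families add up to at most n. After round T we have |𝓘₀| ≥ n − 2μ_T. Subtracting gives

|𝓘₁| + … + |𝓘_T| ≤ 2μ_T ≤ 2ν.

**6.2.** *After round T, each t with 1 ≤ t ≤ T satisfies*

|𝓘_t| ≥ 2γ_T − (3/2)γ_{t−1}.

Round t begins with at least γ_{t−1} leads, by (5.2), and it gains γ_{t−1} − γ_t. By (5.4), its crop has at least γ_{t−1}/2 − (γ_{t−1} − γ_t) members. The later rounds remove at most 2(γ_t − γ_T) of them. Hence at least γ_{t−1}/2 − 2(γ_{t−1} − γ_T) members remain, as claimed.

**6.3.** Suppose that s < T, that γ_s ≥ 1, and that γ_T ≥ (7/8)γ_s. For s < t ≤ T, statement (6.2) gives

|𝓘_t| ≥ (7/4)γ_s − (3/2)γ_s = γ_s/4.

By (6.1), it follows that T − s ≤ 8ν/γ_s. So within 8ν/γ_s + 1 ≤ 9ν/γ_s rounds after round s, the gap falls below (7/8)γ_s.

Now fix any T with γ_T ≥ 1. Cut the first T rounds into consecutive stretches. End each stretch as soon as the gap has fallen below 7/8 of its value at the start of that stretch, or at round T.

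Read from the last stretch backward, the starting gaps are at least γ_T, (8/7)γ_T, (8/7)²γ_T, and so on. Therefore

T ≤ (9ν/γ_T)(1 + 7/8 + (7/8)² + …) = 72ν/γ_T.

This proves (6.0), the case γ_T = 0 being trivial.

**7. The algorithm and its refinements.**

**7.0.** The following familiar construction estimates ν and also accounts for the parameter κ.

*One can find fast a matching M₁ with |M₁| ≥ 2ν/3 and |M₁| ≥ ν − κ/2.*

Take two copies v′, v″ of each vertex v. For each edge uv of G, take the edges u′v″ and v′u″. This bipartite graph has a matching of size 2ν. Find a maximum matching in it by (B), and read each of its edges u′v″ as an arc from u to v.

We obtain at least 2ν arcs, forming vertex-disjoint directed paths and circuits. A path or an even circuit with j arcs contains a matching of G with at least j/2 edges. This includes a circuit of two opposite arcs. An odd circuit with j arcs contains a matching with (j − 1)/2 ≥ j/3 edges, and there are at most κ odd circuits. The union of these matchings satisfies both bounds.

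**7.1. Proof of the theorem.** We may assume that G has an edge. Compute M₁, and then run two processes side by side.

The first starts from M₁ and applies (3.6) until the matching is maximum. It needs at most κ/2 + 1 applications.

The second performs T = ⌈√|M₁|⌉ rounds, starting from the initial frame. By (6.0) and (7.0), the matching of the resulting frame is short of the maximum by at most

72ν/√(2ν/3) < 89√ν

edges. The process then applies (3.6) until the matching is maximum.

Stop when either process finishes. Each round and each application of (3.6) is fast, with bounds depending only on n. The total time is thus O((1 + min{√ν, κ}) log^c n) for an absolute constant c, and the number of processors is polynomial. The theorem is proved.

**7.2.** *Within the same bounds, one can find all the vertices which are exposed by some maximum matching.*

Let M be the maximum matching found, and let H be induced by the vertices which it covers. A vertex v of H is exposed by some maximum matching if and only if H − u − v has a perfect matching for some vertex u ≠ v of H adjacent to a vertex exposed by M.

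Sufficiency is immediate. For necessity, take the symmetric difference of M with a maximum matching which exposes v. The path starting at v has even length and ends at a vertex exposed by M. Let u be the vertex before that end. Thus one application of (3.0) identifies all the vertices in question.

By (5, Section 6), these vertices determine the canonical decomposition of G, and with it an odd-set cover which certifies that M is maximum.

**7.3.** The rounds may be stopped early. By (6.0), for 0 < ε < 1, a matching with at least (1 − ε)ν edges is obtained after ⌈72/ε⌉ rounds. This takes deterministic time O(ε⁻¹ log^c n) with polynomially many processors.

**7.4.** Statement (B) is used only as a subroutine, on bipartite graphs with O(n) vertices, and Section 3 does not use it at all. Sublinear time therefore does not depend on the recent result (4).

Suppose that the older bipartite algorithm of (10) is used instead. A round then takes time n^{2/3}(log n)^{O(1)}. After ⌈n^{1/6}⌉ rounds the gap is O(n^{5/6}), so a maximum matching is found in time n^{5/6}(log n)^{O(1)}.
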